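\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\medskip\noindent{\bf #1.}}{\hfill$\Box$\medskip}

\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
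\newcommand{\tx}{\tilde{x}}

\begin{document}
\title{A law of robustness for every covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bubeck, Li and Nagaraj conjectured that a two-layers network needs $n/L^2$ neurons to fit $n$ random labels on isotropic inputs with Lipschitz constant $L$. They asked how this tradeoff depends on the data and on the set where predictions are made. We determine it, up to logarithmic factors, for Gaussian inputs with arbitrary covariance eigenvalues $\lambda_j$. The number of ReLU neurons that is necessary and sufficient is $n/D(L)$, where $D(L)=\sum_j\min(1,L^2\lambda_j)$, as soon as $D(L)$ is at least polylogarithmic. The answer is the same whether the Lipschitz constant is measured on the whole space or on a convex set carrying the distribution. On the whole space the lower bound needs no distribution at all: it holds for every set of inputs, with no bound on the weights, and with one additional term it holds for all Lipschitz activations. The additional term cannot be removed. For $\lambda_j=j^{-\alpha}$ with $\alpha>1$, the best Lipschitz constant with $k$ neurons is $(n/k)^{\alpha/2}$ for ReLU networks, and $(n/k)^{\min(\alpha/2,1)}$ if the activations may depend on the data.
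\end{abstract}

\section{Introduction}
This paper concerns functions on $\R^d$ of the form
\begin{equation}\label{eq:form}
f(x)=\sum_{\ell=1}^k \phi_\ell(w_\ell\cdot x)\,.
\end{equation}
Let $\cG_k$ be the set of all such functions with $w_\ell\in\R^d$ and $\phi_\ell:\R\to\R$ Lipschitz. It contains the set $\cF_k(\psi)$ of two-layers networks with $k$ neurons and a Lipschitz activation $\psi$, for which $\phi_\ell(z)=a_\ell\psi(z+b_\ell)$. The size of the weights is never restricted. We say that $f$ \emph{fits} a data set $(x_i,y_i)_{i\in[n]}$ if $f(x_i)=y_i$ for all $i$, and we ask how large $k$ must be for an $L$-Lipschitz fit to exist.

For random signs $y_i$ and isotropic inputs of unit length, Bubeck, Li and Nagaraj \cite{BLN} conjectured that the answer is $n/L^2$, in the range $1\lesssim L\lesssim\sqrt d$. Bubeck and Sellke \cite{BS} proved the lower bound up to a logarithm for polynomially bounded weights, as a case of a general law for isoperimetric distributions. Shmalo \cite{Shmalo} removed the assumption on the weights for piecewise linear activations, on the sphere and for the isotropic Gaussian. Other versions, with bounded parameters, are in \cite{HB,WHZ,Peter}.

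Data sets are rarely isotropic. Among the open problems of \cite{BLN} is a general law, of the form $\Lip_\Omega(f)\geq F(k,(x_i,y_i)_{i\in[n]},\Omega)$, which would account for the data set and for the prediction set $\Omega$. The results above say little about it. For instance, take Gaussian inputs with covariance eigenvalues $j^{-\alpha}$, $\alpha>1$. The isoperimetric constant only sees the top eigenvalue, and the bounds of \cite{BS,WHZ} are of order $\sqrt{n/(kd)}$. They are vacuous as soon as the network has $n$ parameters.

Our main contribution is the law itself, for random labels. Given a covariance matrix $\Sigma$ with eigenvalues $\lambda_1\geq\dots\geq\lambda_d$, put
\[
D(L)=D_\Sigma(L)=\sum_{j=1}^d\min(1,L^2\lambda_j)\,.
\]
Within a factor $2$ this is $\tr\,\Sigma(\Sigma+L^{-2}I)^{-1}$, the effective dimension of ridge regression \cite{Zhang}. We prove that, up to logarithmic factors,
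\begin{equation}\label{eq:law}
k\approx \frac{n}{D(L)}
\end{equation}
ReLU neurons are necessary for \emph{every} set of inputs with second moment matrix $\Sigma$, and sufficient for Gaussian inputs with covariance $\Sigma$. For $\Sigma=I/d$ one has $D(L)=\min(d,L^2)$. Thus \eqref{eq:law} contains both the conjectured $n/L^2$ and Baum's count $n/d$ for plain memorization \cite{Baum}. The precise statements are in Section~\ref{sec:law}, the constructions in Section~\ref{sec:UB}, and the lower bounds in Section~\ref{sec:LB}.

\paragraph{A consequence for power laws.} In the example above, robustness deteriorates much faster with $n/k$ than the isotropic law suggests.

\begin{corollary}\label{cor:power}
Fix $\alpha>1$ and consider Gaussian data with $\lambda_j=j^{-\alpha}$. There is $C_\alpha$ such that, with $A=(C_\alpha\log(nd))^{C_\alpha}$ and for $A\leq n/k\leq d/A$, the following holds with high probability. Within a factor $A$, the smallest Lipschitz constant of a function fitting the data is
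\[
(n/k)^{\alpha/2}\ \text{ in }\cF_k(\relu)\,,\qquad\text{and}\qquad (n/k)^{\min(\alpha/2,\,1)}\ \text{ in }\cG_k\,.
\]
\end{corollary}

A footnote of \cite{BLN} asks whether data-dependent activations can change the law. For power laws they change the exponent exactly when $\alpha>2$. For isotropic data they gain at most logarithmic factors (Corollary~\ref{cor:gauss}).

\paragraph{Notation.} We write $\Lip_\Omega(f)$ for the Euclidean Lipschitz constant on $\Omega$, and $\Lip(f)$ when $\Omega=\R^d$. The letters $c,C$ denote small and large universal constants, which may change from line to line. We set
\[
\Lambda=\log(2+n+d+L^2\,\tr\,\Sigma)\,,
\]
and $a\lesssim b$ means $a\leq (C\Lambda)^C b$. The proofs use an integer $J=\lceil C_0\Lambda\rceil$. A quantity is \emph{polynomially bounded} if it is at most $J^Ce^{C\Lambda}$, and \emph{negligible} if it is at most $J^Ce^{C\Lambda-cJ}$, with $c,C$ independent of $C_0$. We choose $C_0$ last, so that negligible quantities are smaller than every inverse polynomial that we need. Finally $G$ denotes a standard Gaussian vector and $\gamma$ an independent standard Gaussian variable.

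\paragraph{Two data models.} The labels are always independent uniform signs, independent of the inputs. For \emph{arbitrary inputs}, $x_1,\dots,x_n$ are any fixed points and $\Sigma=\frac1n\sum_ix_ix_i^\top$. For \emph{Gaussian data}, they are i.i.d.\ from $\cN(0,\Sigma)$. ``With high probability'' means with probability at least $1-C/n$.

\section{The law}\label{sec:law}
To cover all activations we need one more quantity. Let $N(L)$ be the maximum, over unit vectors $w$, of the number of intervals of length $1/L$ needed to cover $\{w\cdot x_i:i\in[n]\}$. It counts the values that an activation can choose freely along one direction, and $1\leq N(L)\leq 1+2L\max_i\|x_i\|$.

\begin{theorem}\label{thm:LB}
Consider arbitrary inputs and let $L>0$. With probability at least $1-2e^{-cn}$ the following holds for all $k\geq1$ and all $f$ with $\Lip(f)\leq L$ and $\frac1n\sum_i(f(x_i)-y_i)^2\leq c$.
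\begin{enumerate}
\item[(i)] If $f\in\cF_k(\relu)$, then $k\,(1+D(L))\gtrsim n$.
\item[(ii)] If $f\in\cG_k$, then $k\,(D(L)+N(L))\gtrsim n$.
\end{enumerate}
\end{theorem}

The first bound is attained for every spectrum.

\begin{theorem}\label{thm:UB}
Consider Gaussian data and let $D(L)\geq(C\Lambda)^C$. With high probability there is $f\in\cF_k(\relu)$ fitting the data, with
\[
\Lip(f)\leq L\qquad\text{and}\qquad k\lesssim 1+\frac{n}{D(L)}\,.
\]
\end{theorem}

Some lower bound on $L$ is needed here, because an $L$-Lipschitz fit exists only if points with opposite labels are $2/L$ apart.

\paragraph{Our constructions (Section~\ref{sec:UB}).} We first treat isotropic data, with a control of the gradient on all of $\R^d$. In particular this gives Conjecture~2 of \cite{BLN} up to logarithms. A global bound survives linear changes of variables, so we can then whiten a suitable number of principal components. Theorem~\ref{thm:learned} gives a second construction, with data-dependent activations, which shows that the term $N(L)$ cannot be dropped.

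\paragraph{Our lower bounds (Section~\ref{sec:LB}).} For Gaussian data and ReLU networks, Theorem~\ref{thm:local} proves the lower bound with $\Lip_\Omega$ in place of $\Lip$, for any convex $\Omega$ carrying the distribution. With Theorem~\ref{thm:UB}, this shows that the law is the same for all such prediction sets. The proof applies isoperimetry to one block of the spectrum at a time.

For arbitrary inputs there is no isoperimetry, so we add Gaussian noise to the inputs ourselves. Noise of size $\sigma$ can be correlated across the data set so that all the noisy points fall in a subspace of dimension about $D(1/\sigma)$. In that subspace a neuron has few parameters. Noise also erases high frequencies, and these can be large at the data points. We therefore treat each frequency band separately, splitting it into groups of neurons whose squares have a small sum.

\paragraph{Open problems.} All our bounds lose powers of $\Lambda$, which we did not optimize. Theorem~\ref{thm:LB} uses the Lipschitz constant on the whole space, and we do not know how far the prediction set can be shrunk for arbitrary inputs. For $\cG_k$ our upper and lower bounds match when $L\sqrt{\lambda_1}\lesssim D(L)$, or under the hypothesis of Theorem~\ref{thm:learned}, which leaves out some spectra with a large gap. Finally, our proofs are Euclidean and do not address $\ell_\infty$ perturbations.

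\section{Robust interpolation}\label{sec:UB}
In Section~\ref{sec:half} we build a network that halves the fitting error on isotropic data. Section~\ref{sec:exact} deduces Theorem~\ref{thm:UB}, and Section~\ref{sec:learned} treats data-dependent activations.

\subsection{Halving the error}\label{sec:half}
We perturb a random weight by a label-weighted sum of the inputs, as in the memorization results of \cite{BELM,Daniely}, and then sample neurons in the manner of Maurey and Barron \cite{Barron}. The work lies in bounding the gradient everywhere.

\begin{lemma}\label{lem:half}
Let $x_1,\dots,x_n$ be unit vectors in $\R^q$. Assume that $\|\sum_ix_ix_i^\top\|_\op\leq Cn/q$, and that the Gram matrix of any $2J$ or fewer of them has its eigenvalues in $[1/2,3/2]$. Let $k\geq(C\Lambda)^Cn/q$ be polynomially bounded. Then for every $y\in[-1,1]^n$ there is $f\in\cF_k(\relu)$ without biases such that
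\[
\max_i|f(x_i)-y_i|\leq 1/2\qquad\text{and}\qquad\Lip(f)\lesssim1+\sqrt{n/k}\,.
\]
\end{lemma}

\begin{proof}
Let $u,u'$ be independent standard Gaussian vectors in $\R^q$. With $T=2J$ and $\beta=c\sqrt{q/n}$, set
\[
v=\beta\sum_{i=1}^ny_i\sin(Tu\cdot x_i)\,x_i\,,\qquad w_t=Tu+u'+tv\quad(|t|\leq1)\,.
\]

\emph{Moments.} For $a\in\R^n$ and $p\leq J$, expand $\E|\sum_ia_ie^{\ii Tu\cdot x_i}|^{2p}$ as a sum over pairs of $p$-tuples. Pairs that are permutations of each other contribute at most $p!\,\|a\|^{2p}$. For any other pair the frequency is $T$ times a nontrivial integer combination of at most $2p$ inputs, so the expectation of the exponential is at most $e^{-T^2/4}\leq n^{-p}$. These pairs contribute at most $n^{-p}\|a\|_1^{2p}\leq\|a\|^{2p}$. For a unit vector $x$ take $a_i=\beta y_i\,x_i\cdot x$, so that $\|a\|\leq1/2$. We get
\begin{equation}\label{eq:moments}
\E(v\cdot x)^{2p}\leq2\,p!\,4^{-p}\qquad(p\leq J)\,.
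\end{equation}
In particular $\|w_t\cdot x\|_{L^{2J}}\lesssim1$.

\emph{An infinitely wide network.} By Lemma~\ref{lem:extrap} in Appendix~\ref{app:poly}, there is a signed measure $\nu$ on $[-1,1]$ of total variation $\|\nu\|\leq J$ such that $\int P\,d\nu=P'(0)$ for polynomials of degree at most $J$. Define
\[
F(x)=\beta^{-1}\int\E\,\relu(w_t\cdot x)\,d\nu(t)\,,\qquad F_0(x)=\beta^{-1}\frac{d}{dt}\Big|_{t=0}\E\,\relu(w_t\cdot x)\,.
\]
The identity $\E[\sin(a\gamma)\one\{\gamma>0\}]=(2\pi)^{-1/2}e^{-a^2/2}\int_0^ae^{s^2/2}ds$ gives, after conditioning on $w_0\cdot x$,
\[
F_0(x)=\sum_iy_i\,(x_i\cdot x)\,K\Big(\frac{x_i\cdot x}{\|x\|}\Big)\,,\qquad K(\rho)=\frac{e^{-T^2/2}}{\sqrt{2\pi}}\int_0^{\rho T^2/\sqrt{T^2+1}}e^{s^2/2}\,ds\,.
\]
One has $K(1)\geq c/T$ and $|K(\rho)|,|K'(\rho)|\leq Te^{-T^2(1-\rho^2)/2}$. For a unit vector $x$, the Gram condition allows at most one $i$ with $(x_i\cdot x)^2>3/4$. All other terms of $F_0$ are negligible at $x$, together with their gradients. Hence $\Lip(F_0)\lesssim1$, and $F_0(x_i)=K(1)y_i$ up to a negligible error.

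Next we compare $F$ with $F_0$. Let $x$ be a unit vector, $z=Tu\cdot x$, $b=v\cdot x$, and let $\Phi$ be the Gaussian distribution function. Then
\[
\nabla_x\,\E_{u'}\relu(w_t\cdot x)=(Tu+tv)\,\Phi(z+tb)+x\,\Phi'(z+tb)\,.
\]
Fourier inversion gives $|\Phi^{(j+1)}|\leq\E|\gamma|^j\leq\sqrt{j!}$. Replace $\Phi(z+tb)$ and $\Phi'(z+tb)$ by their Taylor polynomials in $t$ of degree $J-1$. The right side becomes a polynomial of degree at most $J$ with the same derivative at $t=0$, and the error is at most $(T\|u\|+\|v\|+1)|b|^J/\sqrt{J!}$. By \eqref{eq:moments} and Cauchy--Schwarz, its expectation is negligible. So $\nabla F-\nabla F_0$ is negligible on the sphere. Both functions are positively homogeneous, and therefore $\Lip(F)\lesssim1$ and $|F(x_i)-K(1)y_i|\leq K(1)/4$.

\emph{Sampling.} Draw $t$ from $|\nu|/\|\nu\|$ and let $\epsilon$ be the sign of $\nu$ at $t$. Take $k$ independent copies $(w^\ell,\epsilon_\ell)$ of $(w_t,\epsilon)$ and put
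\[
h(x)=\frac{\|\nu\|}{\beta k}\sum_{\ell=1}^k\epsilon_\ell\,\relu(w^\ell\cdot x)\,,
\]
so that $\E h=F$. The Marcinkiewicz--Zygmund inequality in $L^{2J}$ gives
\[
\E\max_i|h(x_i)-F(x_i)|\lesssim\frac1{\beta\sqrt k}\,,
\]
and by the assumption on $k$ the left side is at most $K(1)/12$.

Let $W$ be the matrix with columns $w^\ell$. The moment bound gives $\E\|W\|_{\mathrm F}^2\lesssim kq$, $\|\E\,w^\ell(w^\ell)^\top\|_\op\lesssim1$ and $\E\max_\ell\|w^\ell\|^2\lesssim q$. By \eqref{eq:rosenthal} in Appendix~\ref{app:matrices}, $\E\|W\|_\op^2\lesssim k+q$. As $x$ varies, the set $S=\{\ell:w^\ell\cdot x>0\}$ takes at most $\min(2^k,(k+1)^q)$ values. For fixed $W$ and $S$, the map $G\mapsto\|\sum_{\ell\in S}G_\ell w^\ell\|$ is $\|W\|_\op$-Lipschitz and has mean at most $\|W\|_{\mathrm F}$. Symmetrization with Gaussian multipliers and Gaussian concentration now give
\[
\E\,\Lip(h-F)\lesssim\frac1{\beta k}\,\E\Big[\|W\|_{\mathrm F}+\sqrt{\min(k,q)}\,\|W\|_\op\Big]\lesssim\frac{\sqrt{kq}}{\beta k}\lesssim\sqrt{\frac nk}\,.
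\]
By Markov's inequality, some realization of $f=h/K(1)$ has both properties.
\end{proof}

\subsection{Exact fit and general covariance}\label{sec:exact}
\begin{lemma}\label{lem:iso}
Let $(C\Lambda)^C\leq m\leq d$ and let $x_1,\dots,x_n$ be i.i.d.\ from $\cN(0,I_m/m)$. With high probability, for every $y\in\{\pm1\}^n$ and every $r\in[1,m]$, some ReLU network with $k\lesssim1+n/r$ neurons fits the data and has Lipschitz constant $\lesssim\sqrt r$.
\end{lemma}

\begin{proof}
By \eqref{eq:gaussmat} and a union bound, with high probability $\|x_i\|\in[1/2,2]$ for all $i$, and the vectors $x_i/\|x_i\|$ satisfy the assumptions of Lemma~\ref{lem:half} in their span, which has dimension $q=\min(n,m)$. Note that $n/q\leq1+n/r$. A network without biases takes the value $y_i$ at $x_i$ if it takes the value $y_i/\|x_i\|$ at $x_i/\|x_i\|$. We apply the lemma $C\Lambda$ times, each time to the rescaled residuals and with $\lceil(C\Lambda)^C(1+n/r)\rceil$ neurons. The sum of these networks has the required size and Lipschitz constant, and its residuals $e_i$ satisfy $|e_i|\leq n^{-2}$.

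We remove the residuals with the grouping device of \cite{BLN}. Split $[n]$ into $\lesssim1+n/m$ groups of size at most $cm/\Lambda$. For a group $I$, let $w$ and $\delta$ be the least norm solutions of $w\cdot x_i=1$ and $\delta\cdot x_i=e_i$, $i\in I$. By \eqref{eq:gaussmat}, $\|w\|^2\leq2|I|$ and $\|\delta\|^2\leq2|I|n^{-4}$. Since $w$ is independent of the other inputs, with high probability $|w\cdot x_j|\leq1/2$ for all groups $I$ and all $j\notin I$. If $\delta\neq0$, set $\eta=1/(16\|\delta\|)$. The function
\[
\eta^{-1}\big[\relu((w+\eta\delta)\cdot x-3/4)-\relu(w\cdot x-3/4)\big]
\]
equals $e_i$ at $x_i$ for $i\in I$, vanishes at the other inputs, and is $C/n$-Lipschitz. We add these functions to the network.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:UB}]
Since $D(L/A)\geq D(L)/A^2$ for $A\geq1$, it is enough to obtain $\Lip(f)\lesssim L$. Choose $m\in[d]$ maximizing $r=m\min(1,L^2\lambda_m)$. Then $D(L)\leq\sum_jr/j\leq r(1+\log d)$, so $m\geq r\gtrsim D(L)$. In the eigenbasis of $\Sigma$, consider the linear map that keeps the first $m$ coordinates and divides the $j$th one by $\sqrt{m\lambda_j}$. It sends $\cN(0,\Sigma)$ to $\cN(0,I_m/m)$, and its norm is $1/\sqrt{m\lambda_m}\leq L/\sqrt r$. Compose it with the network of Lemma~\ref{lem:iso}.
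\end{proof}

\subsection{Data-dependent activations}\label{sec:learned}
A neuron with a free activation can store about $L\sqrt{\lambda_1}$ numbers along the top principal component. To use them, it suffices that a few other components separate the inputs.

\begin{theorem}\label{thm:learned}
Consider Gaussian data, and assume that $m=\lceil C\Lambda\rceil\leq d$ and $L^2\lambda_m\geq(C\Lambda)^C$. With high probability there is $f\in\cG_k$ fitting the data, with $\Lip(f)\leq L$ and $k\lesssim1+n/(L\sqrt{\lambda_1})$.
\end{theorem}

\begin{proof}
After rescaling, it is enough to obtain $\Lip(f)\lesssim1$ and $k\lesssim1+n/\sqrt{\lambda_1}$ under the assumption $\lambda_J\geq C$. Keep the first $J$ coordinates in the eigenbasis, and write $x=(x^1,x')\in\R\times\R^{J-1}$. With high probability $\|x_i'-x_j'\|^2\geq J$ for all $i\neq j$.

Let $s\sim\cN(1,1/J)$ and $\chi(z)=\E\cos(sz)=e^{-z^2/(2J)}\cos z$. Let $w_1,\dots,w_k$ be independent copies of $(1,G)$, and consider the matrices
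\[
M_\ell=\big(\chi(w_\ell\cdot(x_i-x_j))\big)_{i,j}\,,\qquad M=\frac1k\sum_\ell M_\ell\,.
\]
They are positive semidefinite with unit diagonal. The mean over $w_\ell$ of an off-diagonal entry has absolute value at most $\E e^{-s^2J/2}\leq e^{-J/4}$.

Given $w_\ell$, the numbers $w_\ell\cdot x_i$ are i.i.d.\ Gaussian with density at most $1/\sqrt{\lambda_1}$. So, except with negligible probability, each unit interval contains at most $C(J+n/\sqrt{\lambda_1})$ of them. Summing along rows then gives $\|M_\ell\|_\op\leq B$, with $B\lesssim1+n/\sqrt{\lambda_1}$. By Markov's inequality, with high probability over the inputs this bound fails with negligible probability over $w_\ell$. Take $k=\lceil CB\Lambda\rceil$ and apply the matrix Chernoff bound (Appendix~\ref{app:matrices}) to $M_\ell\one\{\|M_\ell\|_\op\leq B\}$. With high probability we get $\frac12I\preceq M\preceq\frac32I$, and also $\|w_\ell\|^2\leq CJ$ for all $\ell$. With $a=M^{-1}y$, the function
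\[
f(x)=\sum_{\ell=1}^k\phi_\ell(w_\ell\cdot x)\,,\qquad\phi_\ell(z)=\frac1k\sum_ia_i\,\chi(z-w_\ell\cdot x_i)\,,
\]
fits the data.

Fix $x$ and a unit vector $\theta$. Then $\theta\cdot\nabla f(x)=y\cdot M^{-1}b$, where $b_i=\frac1k\sum_\ell(\theta\cdot w_\ell)\chi'(w_\ell\cdot(x-x_i))$. For $v\in\R^n$ and $\ell$ uniform in $[k]$, Cauchy--Schwarz gives
\[
(v\cdot b)^2\leq\E_{\ell,s}\big[s^2(\theta\cdot w_\ell)^2\big]\;\E_{\ell,s}\Big|\sum_iv_ie^{\ii sw_\ell\cdot x_i}\Big|^2\leq CJ\,v^\top Mv\,.
\]
Thus $\|M^{-1}b\|^2\leq CJ$, and $\theta\cdot\nabla f(x)$ is sub-Gaussian with variance proxy $CJ$ as a function of the labels.

For all $y$, each $\phi_\ell''$ is polynomially bounded, and each $\phi_\ell'$ is negligible outside a polynomially bounded interval. Hence polynomially many hyperplanes $\{w_\ell\cdot x=z\}$, chosen independently of $y$, cut $\R^J$ into cells on which $\nabla f$ varies by at most $1$. There are at most $e^{CJ^2}$ cells. A union bound over the cells and the coordinate directions gives $\Lip(f)\lesssim1$.
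\end{proof}

\section{Lower bounds}\label{sec:LB}
Section~\ref{sec:prelim} contains two simple lemmas. We treat Gaussian data and general prediction sets in Section~\ref{sec:local}, prove Theorem~\ref{thm:LB} in Sections~\ref{sec:coupling} and~\ref{sec:main}, and derive the corollaries in Section~\ref{sec:cor}. In the proofs we multiply the inputs by $L$, so that $L=1$, and we write $D=D(1)$ and $N=N(1)$. Our classes increase with $k$, so it suffices to rule out the largest $k$ that violates the claimed bound. In particular $k\leq n$.

\subsection{Bounded neurons and a counting lemma}\label{sec:prelim}
Part (i) of the next lemma is the rigidity observation of \cite{Shmalo}.

\begin{lemma}\label{lem:rigid}
(i) If $f\in\cF_k(\relu)$ is $1$-Lipschitz on a nonempty open convex set $\Omega$, then on $\Omega$ one has $f(x)=a_0+v\cdot x+\sum_{\ell\leq k}a_\ell\relu(w_\ell\cdot x-b_\ell)$, where $\|w_\ell\|=1$, $|a_\ell|\leq2$, $\|v\|\leq2k+1$, and each hyperplane $\{w_\ell\cdot x=b_\ell\}$ meets $\Omega$.

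(ii) If $f\in\cG_k$ and $\Lip(f)\leq1$, then $f(x)=a_0+v\cdot x+\sum_{\ell\leq k}\phi_\ell(w_\ell\cdot x)$, where $\|w_\ell\|=1$, $\Lip(\phi_\ell)\leq1$ and $\|v\|\leq k+1$.
\end{lemma}

\begin{proof}
(i) Merge the neurons that share a hyperplane, using $\relu(-z)=\relu(z)-z$. Neurons whose hyperplane misses $\Omega$ are affine there. At a point of $\Omega$ lying on exactly one hyperplane, the gradient jumps by $a_\ell w_\ell$, so $|a_\ell|\leq2$.

(ii) Normalize the weights and merge the parallel ones. Fix $\ell$, and choose $e\perp w_\ell$ with $\alpha_j=w_j\cdot e\neq0$ for all $j\neq\ell$. Average $f(sw_\ell+ze)-f(tw_\ell+ze)$ over $z\in[0,Z]$. For fixed $s,t$, neuron $j\neq\ell$ contributes
\[
(s-t)\,(w_j\cdot w_\ell)\,\frac{\phi_j(Z\alpha_j)}{Z\alpha_j}+O(1/Z)\,.
\]
The ratios converge along some sequence $Z\to\infty$. So there is a constant $c_\ell$ such that $\phi_\ell(s)+c_\ell s$ is $1$-Lipschitz, and we move the linear corrections into $v$.

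In both cases the bound on $v$ follows from the triangle inequality.
\end{proof}

\begin{lemma}\label{lem:count}
Let $\cU,\cB\subset\R^n$, with $\cU$ finite and $\E\sup_{b\in\cB}y\cdot b\leq n/4$. Then $y$ lies within distance $\sqrt n/4$ of a point of $\cU+\cB$ with probability at most $|\cU|e^{-n/8}$.
\end{lemma}

\begin{proof}
Fix $u\in\cU$ and let $\cA$ be the set of sign vectors within $\sqrt n/4$ of a point of $u+\cB$. If $\cA$ is nonempty, the function $y\mapsto\max_{y'\in\cA}y\cdot y'$ has mean at most $n/2$. It equals $n$ on $\cA$, and it changes by at most $2$ when a sign is flipped. The bounded differences inequality gives $\P(y\in\cA)\leq e^{-n/8}$.
\end{proof}

\subsection{Gaussian data and general prediction sets}\label{sec:local}
Averaging a two-layers network over some coordinates gives another two-layers network, with fewer parameters. This allows us to use the union bound of \cite{BS} on each dyadic block of the spectrum.

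\begin{theorem}\label{thm:local}
Consider Gaussian data with $\Sigma$ invertible. Let $L>0$, and let $\Omega$ be an open convex set of $\cN(0,\Sigma)$-measure at least $1-e^{-C\Lambda}$. With high probability, every $f\in\cF_k(\relu)$ that fits the data with $\Lip_\Omega(f)\leq L$ satisfies $k\,(1+D(L))\gtrsim n$.
\end{theorem}

\begin{proof}
Let $X\sim\cN(0,\Sigma)$, written in the eigenbasis. Intersect $\Omega$ with a centered ball of polynomially bounded radius, keeping $\P(X\notin\Omega)$ negligible. Consider all networks with $\Lip_\Omega(f)\leq1$ and $\inf_\Omega|f|\leq1$. We replace each one by the expression in Lemma~\ref{lem:rigid}(i), whose parameters are polynomially bounded, and we fix a $1$-Lipschitz extension $\bar f$ of $f|_\Omega$ to $\R^d$.

Let $E_j$ be the conditional expectation given the first $2^j$ coordinates of $X$. The function $E_j[(1+\|X\|)\one\{X\notin\Omega\}]$ has negligible mean, and up to a polynomial factor it bounds $|E_j\bar f-E_jf|$. By Markov's inequality there is a set $\cT\subset\Omega$, independent of $f$ and with $\P(X\notin\cT)$ negligible, on which all these differences are negligible.

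The function $E_jf$ is determined by $O(k2^j)$ numbers: the $a_\ell$ and $b_\ell$, the first $2^j$ coordinates of the weights, and the standard deviation of the remaining part of each $w_\ell\cdot X$. On $\cT$ it depends on them with a polynomially bounded Lipschitz constant. Therefore the classes $\{E_j\bar f\}$ and $\{\Delta_j=E_j\bar f-E_{j-1}\bar f\}$ contain nets, of negligible radius in the supremum norm on $\cT$, whose cardinalities have logarithm $\lesssim k2^j$.

Let $j_0\geq0$ be the smallest integer with $2^{j_0}>D$. Let $j>j_0$ with $m=2^{j-1}<d$ (for larger $j$, $\Delta_j=0$). Since $m\min(1,\lambda_m)\leq D<m$, we have $\lambda_m\leq D/m$. Given the first $m$ coordinates, $\Delta_j(X)$ is a centered $1$-Lipschitz function of a Gaussian vector with covariance at most $\lambda_mI$. It is thus sub-Gaussian with variance proxy $D/m$. By a union bound over the net, except with negligible probability, all inputs are in $\cT$ and
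\[
\sup_f\sum_iy_i\Delta_j(x_i)\lesssim1+\sqrt{n\cdot k2^j\cdot D/m}\lesssim\sqrt{nk(1+D)}\,.
\]
The left side is polynomially bounded when the inputs are in $\cT$. So, with high probability over the inputs, its mean over $y$ obeys the same bound.

Now $\bar f=E_{j_0}\bar f+\sum_{j>j_0}\Delta_j$. Let $\cU$ be the net for the first term and $\cB$ the set of all the sums, both evaluated at the inputs. If $k(1+D)\leq n/(C\Lambda)^C$, then $\log|\cU|\leq n/16$ and $\E\sup_{b\in\cB}y\cdot b\leq n/4$. We conclude with Lemma~\ref{lem:count}.
\end{proof}

\subsection{Gaussian noise that lowers the dimension}\label{sec:coupling}
The next lemma is a variant of random projection, adjusted so that the error is exactly Gaussian.

\begin{lemma}\label{lem:coupling}
Let $H$ be a subspace with $\dim H\leq D$ and $\mathrm{dist}(x_i,H)^2\leq2D$ for all $i$, and let $0<\sigma\leq1$. There are jointly distributed points $\tx_i\sim\cN(x_i,\sigma^2I)$ whose span has dimension at most $C(D/\sigma^2+J)$, except with negligible probability.
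\end{lemma}

\begin{proof}
Inside $H$ we add independent Gaussian noise, which costs at most $D$ dimensions. So assume $H=\{0\}$, and write $x_i=\|x_i\|e_i$ with $\|e_i\|=1$. Let $U$ be a $d\times r$ matrix with independent standard Gaussian entries, where $r=\lceil C(D/\sigma^2+J)\rceil$. Except with negligible probability,
\begin{equation}\label{eq:room}
\big|\,\|x_i\|+\sigma\gamma\,\big|\leq\sigma\|U^\top e_i\|\,.
\end{equation}
When this holds, choose $z_i\in\R^r$, as a function of $(\gamma,U^\top e_i)$ only, such that $\|z_i\|=\sigma$ and $z_i\cdot U^\top e_i=\|x_i\|+\sigma\gamma$. Set $\tx_i=Uz_i$. Its component along $e_i$ is $\|x_i\|+\sigma\gamma$. The matrix $(I-e_ie_i^\top)U$ is independent of $(\gamma,U^\top e_i)$, so the orthogonal component is conditionally $\cN(0,\sigma^2(I-e_ie_i^\top))$. When \eqref{eq:room} fails, give $\tx_i$ the same component along $e_i$ and draw the orthogonal one afresh. Then $\tx_i\sim\cN(x_i,\sigma^2I)$, and $\tx_i$ is in the range of $U$ whenever \eqref{eq:room} holds.
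\end{proof}

\subsection{Arbitrary inputs: proof of Theorem~\ref{thm:LB}}\label{sec:main}
Put $Q=1+D$ in case (i) and $Q=D+N$ in case (ii), and assume $kQ\leq n/(C\Lambda)^C$. Let $H$ be spanned by the eigenvectors with $\lambda_j\geq1$. Then $\dim H\leq D$, and the average of $\mathrm{dist}(x_i,H)^2$ is at most $D$. We keep $\lceil n/2\rceil$ inputs with $\mathrm{dist}(x_i,H)^2\leq2D$ and call their number $n$ again. This at most doubles the mean squared error, and Lemma~\ref{lem:coupling} now applies. For a function $g$ we write $g(\mathbf x)$ and $g(\tilde{\mathbf x})$ for its vectors of values at the points $x_i$ and $\tx_i$. Below, $f$ ranges over the $1$-Lipschitz members of the class.

\paragraph{Trigonometric sums.} By Lemma~\ref{lem:rigid}, $f(x)=f(0)+\sum_{\ell=0}^k\phi_\ell(w_\ell\cdot x)$, with $\|w_\ell\|=1$, $\phi_\ell(0)=0$, $\phi_0$ linear, and $\sum_\ell\Lip(\phi_\ell)\leq5k$. Let $R=C(\max_i\|x_i\|+J^2n^3\sqrt d)$. Extend each $\phi_\ell$ from $[-R,R]$ to a $4R$-periodic function by reflection. This gives a $5k$-Lipschitz function
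\[
F(x)=\sum_{\ell=0}^k\ \sum_{s\in\frac{\pi}{2R}\mathbb Z}a_{\ell,s}\,e^{\ii sw_\ell\cdot x}\,,
\]
which equals $f-f(0)$ on the ball of radius $R$. By Parseval's identity for the derivatives and Cauchy--Schwarz, $\sum|a_{\ell,s}|\leq CkR$, which is polynomially bounded.

Let $P_vF(x)=\E F(x+\sqrt vG)$. Suppose that $g$ is a mixture of the functions $P_vF$, $v\leq CJ^2$, against a signed measure of total variation at most $18$. For $\|x\|\leq R/2$ and $\rho^2\leq CJ^3$, the Gaussian Poincar\'e inequality gives
\begin{equation}\label{eq:poincare}
\mathrm{Var}\,g(x+\rho G)\leq\rho^2\,\E\|\nabla g(x+\rho G)\|^2\leq C\rho^2\,.
\end{equation}
Indeed $\|\nabla F\|\leq1$ in the ball of radius $R$, and the Gaussians involved leave this ball with probability at most $1/n^2$.

\paragraph{Frequency bands.} Let $t_*=J^2+2$. Lemma~\ref{lem:extrap} provides a signed measure $\nu$ on $[2,t_*]$ with $\|\nu\|\leq9$ and $\int P\,d\nu=P(0)$ for polynomials of degree at most $J$. Define the low-pass filter $S_\sigma=\int P_{t\sigma^2}\,d\nu(t)$. It multiplies $a_{\ell,s}$ by $h(\sigma^2s^2)$, where $h(u)=\int e^{-tu/2}d\nu(t)$. Taylor's formula in $t$ gives $|1-h(u)|\leq9\cdot2^{-J}$ for $u\leq1/t_*$. We can write
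\[
S_\sigma F=P_{\sigma^2}g^0_\sigma\qquad\text{and}\qquad(S_\sigma-S_{2\sigma})F=P_{\sigma^2}g_\sigma\,,
\]
where
\[
g_\sigma^0=\int P_{(t-1)\sigma^2}F\,d\nu(t)\,,\qquad g_\sigma=\int\big(P_{(t-1)\sigma^2}-P_{(4t-1)\sigma^2}\big)F\,d\nu(t)\,.
\]
Let $\mu^0(u)=e^{u/2}h(u)$ and $\mu(u)=e^{u/2}(h(u)-h(4u))$ be the corresponding multipliers, with $u=\sigma^2s^2$. Then
\begin{equation}\label{eq:mult}
|\mu^0(u)|,\,|\mu(u)|\leq18e^{-u/2}\quad\text{for all }u\geq0\,,\qquad|\mu(u)|\leq C2^{-J}\quad\text{for }u\leq\frac1{4t_*}\,.
\end{equation}
In particular the frequencies with $|s|>T:=\sqrt J/\sigma$ contribute negligibly to $g_\sigma^0$ and $g_\sigma$. Also, $P_v$ changes the $\ell$th neuron by at most $\sqrt v\,\Lip(\phi_\ell)$, so
\begin{equation}\label{eq:sup}
\|g_\sigma\|_\infty+\|F-S_\sigma F\|_\infty\leq CkJ\sigma\,.
\end{equation}
We only use scales $\sigma\leq1$ with $1/\sigma$ polynomially bounded.

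\paragraph{Describing a few neurons.} Fix $\sigma$. A \emph{piece} of $f$ is a function $x\mapsto p(w_\ell\cdot x)$ with
\[
p(z)=\sum_{s\in I}a_{\ell,s}\,\mu(\sigma^2s^2)\,e^{\ii sz}\,,
\]
where $I\subset[-T,T]$ is an interval. We also allow $\mu^0$ in place of $\mu$. Let $\tx_i$ be the points of Lemma~\ref{lem:coupling}, drawn independently of the labels.

\begin{lemma}\label{lem:nets}
There are finite sets $\cV_m\subset\mathbb C^n$, $1\leq m\leq k+1$, depending on $\tilde{\mathbf x}$ but not on $f$, with $\log|\cV_m|\lesssim mQ/\sigma^2$ and the following property. For each $f$, except with negligible probability, every sum of $m$ pieces of $f$, evaluated at $\tilde{\mathbf x}$, is at negligible distance from $\cV_m$.
\end{lemma}

\begin{proof}
It is enough to treat $m=1$ and take sums. Except with negligible probability, the span $V$ of the $\tx_i$ has dimension $\lesssim Q/\sigma^2$, and $\|\tx_i\|\leq R$ and $|w_\ell\cdot(\tx_i-x_i)|\leq J\sigma$ for all $i,\ell$. (If $\dim V$ is larger, set $\cV_m=\{0\}$.) We may replace $w_\ell$ by its projection on $V$, and then by a point in an $e^{-J}$-net of the unit ball of $V$. The error is negligible because $\Lip(p)$ is polynomially bounded. This takes $\lesssim Q/\sigma^2$ bits.

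It remains to describe $p$ within distance $2J\sigma$ of $\{w_\ell\cdot x_i:i\in[n]\}$. In case (ii), this set is covered by $\lesssim N/\sigma$ cells of the grid $T^{-1}\mathbb Z$, located in a polynomially bounded range. Since $|p^{(j)}|\leq CkR\,T^j$, on each cell the Taylor polynomial of degree $J$ approximates $p$ with negligible error. Listing the cells and the rounded coefficients takes $\lesssim N/\sigma$ bits.

In case (i), there are polynomially many choices for the set of frequencies in $I$. Given this set and the multiplier, $p$ is determined by the slope of $\phi_0$, or by the coefficient and the bias of a ReLU. We may move the bias into $[-R,R]$ without changing $\phi_\ell$ on this interval. The dependence on these parameters has a polynomially bounded Lipschitz constant, so $\lesssim1$ bits suffice.
\end{proof}

\paragraph{One band.} If $g_\sigma$ had size $\sigma$ at the noisy inputs, Lemma~\ref{lem:nets} would bound its correlation with the labels by $\sqrt{nkQ}$. However, \eqref{eq:poincare} only controls its variance, and many neurons can add up coherently at a data point. We get around this with a random partition of the frequencies. The link between random partitions and the kernel $e^{-\kappa\|\cdot\|}$ is familiar from random binning features \cite{RR,OT}.

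\begin{lemma}\label{lem:band}
For each $\sigma$ one has $\ \E_y\sup_f\ y\cdot(P_{\sigma^2}g_\sigma)(\mathbf x)\lesssim\sqrt{nkQ}$.
\end{lemma}

\begin{proof}
Write $g=g_\sigma$, and set $\rho^2=8t_*J\sigma^2$ and $\kappa=\rho\sqrt J$. The function $P_{\rho^2}g$ has multiplier $\mu(u)e^{-4t_*Ju}$, so by \eqref{eq:mult} it is negligible everywhere. With \eqref{eq:poincare} this gives
\begin{equation}\label{eq:window}
\E\,g(x+\rho G)^2\leq C\rho^2\qquad\text{for }\|x\|\leq R/2\,.
\end{equation}
Let $Z=\kappa G/|\gamma|$, with $(G,\gamma)$ independent of $\tilde{\mathbf x}$. This is a Cauchy vector, $\E e^{\ii\xi\cdot Z}=e^{-\kappa\|\xi\|}$. If $n^{-2}\leq|\gamma|\leq\sqrt J$, then conditionally on $\gamma$ the point $\tx_i+Z$ has the law of $X+\rho G$, where $X$ is an independent Gaussian vector with mean $x_i$ and $\P(\|X\|>R/2)\leq1/n^2$. The other values of $\gamma$ have probability at most $C/n^2$. Using \eqref{eq:window}, and \eqref{eq:sup} on the exceptional events, we obtain
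\begin{equation}\label{eq:cauchy}
\E\,g(\tx_i+Z)^2\lesssim\sigma^2\,.
\end{equation}

From now on we drop from $g$ the frequencies with $|s|>T$, at a negligible cost. Take an independent stationary isotropic Poisson process of hyperplanes in $\R^d$, normalized so that a segment of length $\tau$ is crossed by $\kappa\tau$ hyperplanes on average. It cuts $\R^d$ into convex cells, and two points $\xi,\xi'$ are in the same cell with probability $e^{-\kappa\|\xi-\xi'\|}$. For a cell $\Gamma$, let $g_\Gamma$ be the part of $g$ whose frequencies $sw_\ell$ lie in $\Gamma$. By convexity it is a sum of $k_\Gamma$ pieces, where $k_\Gamma$ is the number of segments $[-Tw_\ell,Tw_\ell]$ that meet $\Gamma$. We only consider cells with $k_\Gamma\geq1$. We have
\begin{equation}\label{eq:cells}
\E\sum_\Gamma k_\Gamma\leq(k+1)(1+2\kappa T)\lesssim k\,.
\end{equation}
Writing $g(x)=\sum_\xi b_\xi e^{\ii\xi\cdot x}$, for each fixed $x$ we also have
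\[
\E\sum_\Gamma|g_\Gamma(x)|^2=\sum_{\xi,\xi'}b_\xi\overline{b_{\xi'}}\,e^{\ii(\xi-\xi')\cdot x}\,e^{-\kappa\|\xi-\xi'\|}=\E\,|g(x+Z)|^2\,.
\]
Together with \eqref{eq:cauchy} this yields
\begin{equation}\label{eq:squares}
\E\sum_\Gamma\|g_\Gamma(\tilde{\mathbf x})\|^2\lesssim n\sigma^2\,.
\end{equation}

Let $B(y,\tilde{\mathbf x})$ be the smallest $B\geq0$ such that $|y\cdot v|\leq B\sqrt m\,\|v\|$ for all $m$ and all $v\in\cV_m$. It does not depend on $f$ or on the partition, and $B\leq\sqrt n$. Hoeffding's inequality and a union bound give $\E_yB^2\lesssim Q/\sigma^2$.

Now fix $y$ and $f$, and take expectations over $\tilde{\mathbf x}$ and the partition. We use Lemma~\ref{lem:nets}, and \eqref{eq:sup} on its exceptional event. Up to negligible terms,
\begin{align*}
y\cdot(P_{\sigma^2}g)(\mathbf x)=\E\sum_\Gamma y\cdot g_\Gamma(\tilde{\mathbf x})
&\leq\E\Big[B\sum_\Gamma\sqrt{k_\Gamma}\,\|g_\Gamma(\tilde{\mathbf x})\|\Big]\\
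&\leq\Big(\E_{\tilde{\mathbf x}}B^2\cdot\E\sum_\Gamma k_\Gamma\Big)^{1/2}\Big(\E\sum_\Gamma\|g_\Gamma(\tilde{\mathbf x})\|^2\Big)^{1/2}.
\end{align*}
By \eqref{eq:cells} and \eqref{eq:squares} this is $\lesssim\sigma\sqrt{nk\,\E_{\tilde{\mathbf x}}B^2}$, uniformly in $f$. It remains to average over $y$.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:LB}]
Let $\sigma_0$ be a small universal constant and $\sigma_j=2^{-j}\sigma_0$. By \eqref{eq:sup} there is $j_*\lesssim1$ such that, up to an error $\sigma_0$ at each input,
\[
f=\big(f(0)+S_{\sigma_0}F\big)+\sum_{j=1}^{j_*}P_{\sigma_j^2}g_{\sigma_j}\,.
\]
Let $\cB$ be the set of values of the last sum at $\mathbf x$, as $f$ varies. By Lemma~\ref{lem:band} and the assumption on $k$, $\E\sup_{b\in\cB}y\cdot b\leq n/4$.

Let $\cA$ be the set of sign vectors that are approximately fitted by some $f$, and choose one such $f$ for each $y\in\cA$. It satisfies $|f(0)|\leq R$. Draw $\tilde{\mathbf x}$ at scale $\sigma_0$. By \eqref{eq:poincare},
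\[
\E\,\|g^0_{\sigma_0}(\tilde{\mathbf x})-(S_{\sigma_0}F)(\mathbf x)\|^2\leq C\sigma_0^2n\,.
\]
Up to a negligible error, $g^0_{\sigma_0}$ is a sum of $k+1$ pieces. Let $\cU$ consist of the real parts of the vectors in $\cV_{k+1}$, shifted by constants from $\sigma_0\mathbb Z\cap[-R,R]$. Then $\log|\cU|\lesssim kQ$, so $\log|\cU|\leq n/16$. For each $y\in\cA$, with probability at least $1/2$ the vector $f(0)+(S_{\sigma_0}F)(\mathbf x)$ is within $C\sigma_0\sqrt n$ of $\cU$. Hence some realization of $\tilde{\mathbf x}$ has this property for at least half of $\cA$. If $\sigma_0$ and the constant $c$ in the theorem are small, all these $y$ are within $\sqrt n/4$ of a point of $\cU+\cB$. Lemma~\ref{lem:count} gives $\P(y\in\cA)\leq2e^{-n/16}$.
\end{proof}

\subsection{Gaussian data and arbitrary activations}\label{sec:cor}
\begin{corollary}\label{cor:gauss}
Consider Gaussian data and let $L>0$. With high probability, every $f\in\cG_k$ that fits the data with $\Lip(f)\leq L$ satisfies $k\,(1+D(L)+L\sqrt{\lambda_1})\gtrsim n$.
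\end{corollary}

For $\Sigma=I/d$ and $L\geq1$ this gives $kL^2\gtrsim n$. Up to logarithms, that is the whole-space form of Conjecture~1 of \cite{BLN}, for all weights and all Lipschitz activations.

\begin{proof}
Let $L=1$. We apply Theorem~\ref{thm:LB}(ii) conditionally on the inputs, with their second moment matrix $\hat\Sigma$. With high probability this increases $\Lambda$ by at most a constant factor. For any subspace $H$ one has $D_{\hat\Sigma}(1)\leq\dim H+\frac1n\sum_i\mathrm{dist}(x_i,H)^2$. Taking $H$ spanned by the eigenvectors of $\Sigma$ with $\lambda_j\geq1$, we get $D_{\hat\Sigma}(1)\lesssim D$ with high probability.

To bound $N$, use \eqref{eq:chevet} and a union bound. With high probability, for every $m$, any $m$ inputs form a matrix of norm at most $\sqrt{\tr\,\Sigma}+\tau\sqrt m$, where $\tau=C\sqrt{\lambda_1\Lambda}$. If $m$ inputs satisfy $|w\cdot x_i|>2\tau+1$ for a unit vector $w$, it follows that $m\leq\tr\,\Sigma/(1+\lambda_1)\leq D$. Thus $N\leq4\tau+3+D$.
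\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
For $L\geq1$, $D(L)$ equals $\min(d,L^{2/\alpha})$ up to a factor depending only on $\alpha$, and $L\sqrt{\lambda_1}=L$. We only need values of $L$ that are polynomial in $n$, for which $\Lambda\leq C_\alpha\log(nd)$. The statement for ReLU networks follows from Theorems~\ref{thm:UB} and~\ref{thm:local}. For $\cG_k$, the lower bound is Corollary~\ref{cor:gauss}, and the upper bound is Theorem~\ref{thm:UB} if $\alpha\leq2$ and Theorem~\ref{thm:learned} if $\alpha>2$.
\end{proof}

\appendix
\section{Two facts on polynomials}\label{app:poly}
\begin{lemma}\label{lem:extrap}
There is a signed measure on $[-1,1]$, of total variation at most $J$, that represents $P\mapsto P'(0)$ on polynomials of degree at most $J$. There is a signed measure on $[2,J^2+2]$, of total variation at most $9$, that represents $P\mapsto P(0)$ on the same polynomials.
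\end{lemma}

\begin{proof}
Bernstein's inequality gives $|P'(0)|\leq J\max_{[-1,1]}|P|$. The extremal property of the Chebyshev polynomial $T_J$ gives $|P(0)|\leq T_J(1+4/J^2)\max_{[2,J^2+2]}|P|$, and $T_J(1+4/J^2)\leq\cosh\sqrt8<9$. Apply the Hahn--Banach and Riesz theorems.
\end{proof}

\section{Standard facts on random matrices}\label{app:matrices}
Let $X$ have $p$ independent rows with law $\cN(0,I_m/m)$. With probability at least $1-2e^{-mt^2/2}$, every unit vector $a\in\R^p$ satisfies (see \cite{Vershynin})
\begin{equation}\label{eq:gaussmat}
1-\sqrt{p/m}-t\leq\|X^\top a\|\leq1+\sqrt{p/m}+t\,.
\end{equation}
If instead the rows have law $\cN(0,\Sigma)$, then Chevet's inequality and Gaussian concentration give, with probability at least $1-e^{-t^2/2}$,
\begin{equation}\label{eq:chevet}
\|X\|_\op\leq\sqrt{\tr\,\Sigma}+\sqrt{\lambda_1}\,(\sqrt p+t)\,.
\end{equation}
For independent positive semidefinite $q\times q$ matrices $M_1,\dots,M_k$ one has \cite{Tropp16}
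\begin{equation}\label{eq:rosenthal}
\E\Big\|\sum_\ell M_\ell\Big\|_\op\leq2\Big\|\sum_\ell\E M_\ell\Big\|_\op+C\log(2q)\,\E\max_\ell\|M_\ell\|_\op\,.
\end{equation}
If moreover $\|M_\ell\|_\op\leq B$ and $0.9\,I\preceq\E M_\ell\preceq1.1\,I$, the matrix Chernoff bound \cite{Tropp12} gives $\frac12I\preceq\frac1k\sum_\ell M_\ell\preceq\frac32I$ with probability at least $1-2qe^{-ck/B}$.

\end{document}
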